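\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\iu}{\mathrm{i}}

\title{The Worst-Case Gain of Relaxation in the Staircase Iteration
for Quasi-Birth-and-Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much relaxation can accelerate the staircase fixed point iteration
of Gemignani and Meini, started from the zero matrix or from the uniform
stochastic matrix. We consider the positive recurrent Quasi-Birth-and-Death
processes with at most $n$ phases for which the spectral radius governing the
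traditional iteration is at most $1-\gamma$. The relaxation parameters may be
arbitrary real numbers, chosen with full knowledge of the process. Let
$L=\log(1/\gamma)$. For small $\gamma$ and $12\le n\le\gamma^{-1/20}$, we prove
that optimal relaxation divides the worst-case asymptotic number of iterations
by a factor $\exp(\Theta(L^2/(n^2+L)))$. This factor tends to $1$ as soon as
$n/L\to\infty$, and the smallest $n$ for which it equals $1$ has order
$\gamma^{-1/4}$. The lower bounds on the number of iterations come from nearly
reducible processes in which a part of the error evolves exactly linearly. The
matching parameters rest on an extension of the Dmitriev--Dynkin inequality to
eigenvalues of different magnitudes.
\end{abstract}

\section{Introduction}
A Quasi-Birth-and-Death process (QBD) with $n$ phases is an M/G/1-type Markov
chain whose transition matrix is block tridiagonal,
\[
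P=\begin{bmatrix}
\hat A_0&\hat A_1\\ A_{-1}&A_0&A_1\\ &A_{-1}&A_0&\ddots\\ &&\ddots&\ddots
\end{bmatrix},
\]
with nonnegative $n\times n$ blocks. If the chain is positive recurrent, its
invariant distribution can be recovered from the minimal nonnegative solution
$G$ of
\begin{equation}\label{maineq}
X=A_{-1}+A_0X+A_1X^2 .
\end{equation}

Fixed point iterations for \eqref{maineq} have cheap steps but may need very
many of them; see \cite{BLM,BLMfamily,Guo,Meini} for their analysis. To reduce
the number of steps, Gemignani and Meini \cite{GM} introduced the
\emph{relaxed staircase iteration}, which for a QBD reads
\begin{equation}\label{mainit}
\left\{\begin{array}{l}
(I-A_0)Y_k=A_{-1}+A_1X_k^2,\\[2pt]
X_{k+1}=Y_k+\omega_{k+1}(I-A_0)^{-1}A_1(Y_k^2-X_k^2),
\end{array}\right.\quad k\ge0 .
\end{equation}
The choice $\omega_k\equiv0$ is the traditional iteration, whose rate is bounded
by the spectral radius $\rho_0$ of $(I-A_0)^{-1}A_1(I+G)$. The unrelaxed
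staircase iteration, $\omega_k\equiv1$, has rate at most $\rho_0^2$. For $X_0=0$
and a constant parameter $\omega$, the bound $\rho_0(1-\omega(1-\rho_0))$ is
proved in \cite{GM} under positivity conditions that limit the size of $\omega$.

There are reasons to hope for much more. The finite linear model of
\cite[Section 6.1]{GM} exhibits a square root acceleration, and adaptive
parameters perform well in the experiments of that paper. For stochastic $X_0$,
finding a generally efficient strategy is left open in \cite[Section 8.1]{GM}.
The purpose of this paper is to determine what the best possible strategy can
guarantee.

More precisely, consider the positive recurrent QBDs with at most $n$ phases and
$\rho_0\le1-\gamma$, and let $X_0$ be the zero matrix or the uniform stochastic
matrix. For each QBD we allow any real sequence $\{\omega_k\}_k$, which covers
every adaptive rule. The \emph{gain} $S(n,\gamma)$ is the factor by which this
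freedom reduces the worst-case asymptotic number of iterations, in comparison
with $\omega_k\equiv1$ (Definition~\ref{def:gain}). We prove that there are
absolute constants $c_1,c_2>0$ such that, for $\gamma$ small enough and
$12\le n\le\gamma^{-1/20}$,
\begin{equation}\label{mainres}
c_1\,\frac{L^2}{n^2+L}\;\le\;\log S(n,\gamma)\;\le\;c_2\,\frac{L^2}{n^2+L},
\qquad L=\log\frac1\gamma .
\end{equation}
Since $S\ge1$ and $S$ is nonincreasing in $n$, this has three consequences as
$\gamma\to0$, for any $n=n(\gamma)\ge12$:
\begin{enumerate}
\item the gain is at least a fixed positive power of $1/\gamma$ if and only if
$n=O(\sqrt L)$;
\item the gain tends to infinity if and only if $n/L\to0$;
\item the gain tends to $1$ if and only if $n/L\to\infty$.
\end{enumerate}
We also show that the smallest $n$ with $S(n,\gamma)=1$ has order
$\gamma^{-1/4}$. For example, with $72$ phases and $\rho_0\le0.999$, no strategy
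guarantees a better rate than $\omega_k\equiv1$. Thus the problem left open in
\cite{GM} has a negative answer if efficiency means a guaranteed speed-up for all
chains.

It is classical that polynomial acceleration gains nothing when the spectrum is
only known to lie in a disk centered at the origin \cite{Varga}. That argument
does not bound the dimension. For discounted Markov chains, Goyal and
Grand-Cl\'ement \cite{GG} proved a lower bound for first-order methods that
holds while the number of steps is smaller than the number of states. Akian,
Gaubert, Qu and Saadi \cite{AGQS} described complex spectra that allow
acceleration by multistep methods, and Opfer and Schober \cite{OS} studied the
parameters of Richardson's iteration for nonsymmetric matrices. Our lower bounds
concern one-parameter relaxation only. On the other hand, they hold for the
nonlinear iteration, at every step, and already for a number of phases
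logarithmic in $1/\gamma$.

Three known ideas enter the proofs. Averaging the logarithm of an error
polynomial over the spectrum is standard in potential theory. Mixing long and
short steps goes back to Young \cite{Young}; see \cite{DDJ,Kelner} for recent
uses in optimization. Finally, the theorem of Dmitriev and Dynkin \cite{DD}
implies $|a|/\re a=O(N)$ for each eigenvalue $a$ of a nonsingular M-matrix of
order $N$; see \cite{BL,KOI} for recent work on complex eigenvalues of Markov
generators. We need a stronger statement, which to our knowledge is new: the
\emph{sum} of these ratios is still $O(N)$, if one eigenvalue is taken from each
dyadic range of moduli.

Section~\ref{SEC2} defines the gain and recalls the local theory.
Section~\ref{SEC3} constructs the slowly converging QBDs, and
Section~\ref{SEC4} derives the right-hand inequality in \eqref{mainres}. The
eigenvalue inequality is proved in Section~\ref{SEC5} and is used in
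Section~\ref{SEC6} to obtain the left-hand one. Section~\ref{SEC7} treats the
case of no gain at all, and Section~\ref{SEC8} lists some remaining questions.

\section{Preliminaries and assumptions}\label{SEC2}
Matrix inequalities are entrywise, $\B e$ is the vector of ones, and $C_d$ is the
$d\times d$ cyclic permutation matrix. A possibly rectangular matrix $H\ge0$ is
stochastic if $H\B e=\B e$. We identify a QBD with its blocks
$A_{-1},A_0,A_1\ge0$ and adopt the hypotheses of \cite{GM}:
\begin{enumerate}
\item[A1.] The matrix $A=A_{-1}+A_0+A_1$ is irreducible and stochastic, and the
drift $\eta=\B v^T(A_1-A_{-1})\B e$ is negative, where $\B v$ is the stationary
probability vector of $A$.
\end{enumerate}
Under [A1] we have $(I-A_0)^{-1}\ge0$, the matrix $G$ is stochastic, and
$\rho_0<1$ \cite[Chapter 4]{BLM}. Moreover, \eqref{mainit} with
$\omega_k\equiv1$ converges to $G$ if $X_0$ is zero or stochastic
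\cite[Section 4]{GM}.

Set $B_{\pm1}=(I-A_0)^{-1}A_{\pm1}$ and $F(X)=B_{-1}+B_1X^2$. Then $G$ is the
limit of the iterates of $F$ started at $0$, and \eqref{mainit} is the same as
\begin{equation}\label{Fform}
X_{k+1}=(1-\omega_{k+1})F(X_k)+\omega_{k+1}F(F(X_k)).
\end{equation}
We fix one of two conventions: either $X_0=0$, or $X_0$ is the stochastic matrix
with all entries equal. Every result below holds under both.

\begin{definition}\label{def:gain}
For $0<\gamma<1$, let $\mathcal C(n,\gamma)$ be the class of QBDs with at most
$n$ phases that satisfy [A1] and $\rho_0\le1-\gamma$. Put
\[
\sigma=\limsup_{k\to\infty}\|G-X_k\|^{1/k},\qquad
\sigma^*(n,\gamma)=\sup_{\mathcal C(n,\gamma)}\ \inf_{\{\omega_k\}\subset\mathbb R}\sigma .
\]
The \emph{gain of relaxation} is
$S(n,\gamma)=\log\sigma^*(n,\gamma)/(2\log(1-\gamma))$, with $\log0=-\infty$.
\end{definition}

The derivative of $F$ at $G$ is the map $\mathcal J(E)=B_1(GE+EG)$. It is
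represented by the nonnegative matrix $J=I\otimes B_1G+G^T\otimes B_1$, of order
at most $n^2$. Since $\mathcal J(E)\B e=B_1(I+G)E\B e$, the sums of the entries
of $J^k$ and of $(B_1(I+G))^k$ have a ratio independent of $k$. Hence
$\rho(J)=\rho_0$. The Jacobian at $G$ of a step \eqref{Fform} with parameter
$\omega$ is $p_\omega(J)$, where
\[
p_\omega(\mu)=(1-\omega)\mu+\omega\mu^2,\qquad\text{that is,}\qquad
p_\omega(1-a)=(1-a)(1-\omega a).
\]

We use Ostrowski's theorem in the following form \cite[Section 10.1]{OR}. If the
Jacobian of a smooth map at a fixed point has spectral radius $r<1$, then all
orbits starting in some neighborhood of that point converge to it with
root-convergence factor at most $r$.

\begin{proposition}\label{prop:periodic}
Assume [A1]. Let $t_1,\dots,t_r$ be real, let $\nu_1,\dots,\nu_r,\theta>0$, and
suppose that
$\sum_j\nu_j\log|p_{t_j}(\mu)|\le-\theta\sum_j\nu_j$ for every eigenvalue $\mu$
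of $J$. Then $\inf_{\{\omega_k\}}\sigma\le e^{-\theta}$.
\end{proposition}
\begin{proof}
Fix $0<\theta'<\theta$. After perturbing and rescaling the weights, we may assume
that they are positive integers and that the hypothesis holds with $\theta'$.
Consider a cycle of steps in which $t_j$ is used $\nu_j$ times. It is a
polynomial map that fixes $G$, and its Jacobian $\prod_jp_{t_j}(J)^{\nu_j}$ has
spectral radius at most $\exp(-\theta'\sum_j\nu_j)$. Use $\omega_k=1$ until $X_k$
enters the neighborhood given by Ostrowski's theorem, and then repeat the cycle.
The errors inside a cycle are at most a constant times the error at its start,
so $\sigma\le e^{-\theta'}$.
\end{proof}

In particular, the single parameter $t_1=1$ gives $S(n,\gamma)\ge1$.

\section{Markov chains with a linear error component}\label{SEC3}
Linearization does not give lower bounds for arbitrary parameters. A long step
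may leave the region where it is accurate, and the nonlinear terms might be
tuned to cancel the error. We avoid both difficulties by constructing
irreducible QBDs in which a part of the error obeys an exact linear recurrence.

Let $R_0,R_1\ge0$ be $r\times r$ matrices with stochastic sum, and let $D$ be a
$d\times d$ stochastic matrix. Denote by $\Lambda$ the set of all eigenvalues of
the matrices $R_0+\lambda R_1$, where $\lambda$ runs over the eigenvalues of $D$
different from $1$.

\begin{proposition}\label{prop:chain}
For every $0<\varrho<1-\gamma$ there are a QBD in $\mathcal C(4r+2d,\gamma)$,
with $A_0=0$ and $A_{\pm1}>0$, and a constant $c>0$ depending on it, with the
following property. For every $X_0$ with identical rows and every real sequence
$\{\omega_k\}_k$,
\begin{equation}\label{everystep}
\|G-X_k\|_\infty\ge c\prod_{i=1}^k|p_{\omega_i}(\varrho z)|,
\qquad z\in\Lambda,\quad k\ge1 .
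\end{equation}
\end{proposition}
\begin{proof}
For each $z\in\Lambda$ choose $\lambda\ne1$ and nonzero complex vectors
$\B x,\B y$ with $D\B y=\lambda\B y$ and $\B x^T(R_0+\lambda R_1)=z\B x^T$. The
vector $\B y$ is not a multiple of $\B e$, so the affine function
$H\mapsto\B x^TH\B y$ is not constant on the convex set of $r\times d$ stochastic
matrices. We can therefore fix such a matrix $H$ with $\B x^TH\B y\ne0$ for all
$z\in\Lambda$.

For $\sqrt\varrho<\tau\le1$ let $\beta=\varrho/\tau^2$. With blocks of sizes
$r,r,d$, define
\[
W(Z)=\tau\begin{bmatrix}0&0&Z\\ I&0&0\\0&0&D\end{bmatrix},\quad
\tilde A_{-1}=W((1-\beta)H),\quad
\tilde A_1=\tau\beta\begin{bmatrix}R_1&R_0&0\\0&0&0\\0&0&0\end{bmatrix}.
\]
The QBD has $n=4r+2d$ phases and blocks
\[
A_0=0,\qquad A_{\pm1}=I_2\otimes\tilde A_{\pm1}+\frac{1-\tau}{2n}\,\B e\B e^T .
\]
Their sum is stochastic, and $A_{\pm1}>0$ if $\tau<1$.

We first prove \eqref{everystep}. Let $\tilde F(X)=\tilde A_{-1}+\tilde A_1X^2$.
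Only the last block column of $W(Z)^2$ is nonzero, and its blocks are
$\tau^2ZD$, $\tau^2Z$, $\tau^2D^2$. Hence
\[
\tilde F(W(Z))=W(f(Z)),\qquad f(Z)=(1-\beta)H+\varrho(R_0Z+R_1ZD),
\]
and also $\tilde F(0)=W(f(0))$. The affine map $f$ is a contraction in the
infinity norm; let $Z_*$ be its fixed point.

Put $\Pi=[I_{2r+d},\,-I_{2r+d}]$. Since $\Pi\B e=0$, we have
$\Pi A_{\pm1}=\tilde A_{\pm1}\Pi$ and $\Pi X_0=0$. Thus $\Pi X=\tilde X\Pi$
implies $\Pi F(X)=\tilde F(\tilde X)\Pi$. As $W$ is affine, \eqref{Fform} gives
by induction $\Pi X_k=W(Z_k)\Pi$ for $k\ge1$, where
\[
Z_0=0,\qquad Z_{k+1}=(1-\omega_{k+1})f(Z_k)+\omega_{k+1}f(f(Z_k)).
\]
The case $X_0=0$, $\omega_k\equiv0$ yields $\Pi G=W(Z_*)\Pi$ in the limit.
Consequently $\|G-X_k\|_\infty\ge\tau\|Z_*-Z_k\|_\infty$. The linear part of $f$
multiplies $\B x^TZ\B y$ by $\varrho z$, so that
\[
\B x^T(Z_*-Z_k)\B y=\B x^TZ_*\B y\,\prod_{i=1}^kp_{\omega_i}(\varrho z).
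\]
Since $(1-\varrho z)\B x^TZ_*\B y=(1-\beta)\B x^TH\B y\ne0$, this proves
\eqref{everystep}.

It remains to check that $\eta<0$ and $\rho_0\le1-\gamma$ when $\tau<1$ is close
to $1$. At $\tau=1$, in each of the two copies, the third group of phases is
closed and can be reached from the other two. Every stationary vector is then
supported on the third groups, where $(A_1-A_{-1})\B e$ has entries $-1$. By
compactness, $\eta\to-1$ as $\tau\to1$.

At $\tau=1$ we also have $Z_*\B e=\B e$, so the minimal solution
$G_1=I_2\otimes W(Z_*)$ is stochastic. Any limit point of $G$ as $\tau\to1$ is a
stochastic solution of the limit equation. It dominates $G_1$ and therefore
equals $G_1$. Finally, at $\tau=1$ only the first block row of
$\tilde A_1(I+W(Z_*))$ is nonzero, and its diagonal block is $\varrho(R_0+R_1)$.
Hence $\rho_0\to\varrho<1-\gamma$.
\end{proof}

Taking a weighted geometric mean in \eqref{everystep}, we find that for every
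probability vector $(w_z)_{z\in\Lambda}$, every $0<\varrho<1-\gamma$ and every
$n\ge4r+2d$,
\begin{equation}\label{dual}
\log\sigma^*(n,\gamma)\ge\inf_{\omega\in\mathbb R}\
\sum_{z\in\Lambda}w_z\log|p_\omega(\varrho z)| ,
\end{equation}
where terms with $w_z=0$ are omitted.

\begin{remark}
The matrices with identical rows include all stochastic matrices of rank one. In
every application below, $\Lambda$ contains a number of modulus one, so the rate
of the unrelaxed iteration lies between $\varrho^2$ and $(1-\gamma)^2$. Thus,
for $n\ge12$, the benchmark $(1-\gamma)^2$ in Definition~\ref{def:gain} is the
true worst-case rate of that iteration. The QBDs constructed here are nearly
reducible and have drift close to $-1$. Their slow convergence is caused by long
sojourns in the first two groups of phases.
\end{remark}

\section{A lower bound for all relaxation sequences}\label{SEC4}
We choose $\Lambda$ so that $1-\varrho\Lambda$ contains numbers close to the
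imaginary axis at many scales. A step that is long enough to reduce the slow
components of the error then amplifies the faster ones. For an integer $Q$ let
\[
z_j=1-2^{-j}\bigl(1-e^{2\pi\iu/Q}\bigr),\qquad j\ge0 .
\]

\begin{proposition}\label{prop:weights}
Let $Q\ge26$ and $m\ge1$ be integers, let $2^{-m}\le\delta\le Q^{-3}$, and put
$\varrho=1-\delta$. There is a probability vector $(w_0,\dots,w_{m-1})$ such that
\[
\sum_{j=0}^{m-1}w_j\log|p_\omega(\varrho z_j)|\ge-2\delta\,e^{51m/Q}
\qquad\text{for every }\omega\in\mathbb R .
\]
\end{proposition}
\begin{proof}
Write $a_j=1-\varrho z_j=x_j-\iu y_j$. Then
\[
y_j=2^{-j}\varrho\sin(2\pi/Q),\qquad x_j=\delta+\phi y_j,\qquad\phi=\tan(\pi/Q).
\]
The assumptions give $\phi\le3.16/Q\le1/8$ and $8\delta\le6/Q\le y_0\le1/4$.
Define $\ell$ by $8\delta\le y_\ell<16\delta$, so that $0\le\ell<m$. Only the
indices $j\le\ell$ are used, and for them $0<x_j\le y_j/4$. Set
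$f_j(\omega)=\log|1-\omega a_j|$. From
$|1-\omega a_j|^2=1-2\omega x_j+\omega^2(x_j^2+y_j^2)$ we obtain
\begin{equation}\label{fj}
f_j(\omega)\ge
\begin{cases}
0&\text{if }\omega\le0,\\
-\omega x_j&\text{if }\omega\ge0,\\
1/5&\text{if }\omega y_j\ge1 .
\end{cases}
\end{equation}
The second bound uses $1-2u+2u^2\ge e^{-2u}$ for $u\ge0$. In the third case
$|1-\omega a_j|^2\ge3/2$.

Define positive weights $u_\ell,\dots,u_0$ with sum one by the relations
\[
u_jy_j=10\sum_{i=j+1}^{\ell}u_ix_i,\qquad 0\le j<\ell ,
\]
and let $s_j=\sum_{i\ge j}u_ix_i/\sum_{i\ge j}u_i$. We have $s_j\ge\delta$ and,
for $j<\ell$,
\[
\sum_{i\ge j}u_ix_i=(1+10\phi)\sum_{i>j}u_ix_i+\delta u_j ,
\]
whence $s_j\le(1+10\phi)s_{j+1}$. Since $s_\ell=x_\ell\le(1+16\phi)\delta$, the
number $s=s_0$ satisfies $s\le\delta e^{16\phi m}$.

Let $\Phi=\sum_ju_jf_j$. By \eqref{fj}, $\Phi(\omega)\ge-s\omega$ for
$\omega\ge0$. Moreover, $\Phi(\omega)\ge0$ for $\omega\ge1/y_0$. Indeed, let
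$j\le\ell$ be the largest index with $\omega y_j\ge1$. If $j=\ell$, all terms are
positive. Otherwise $\omega<2/y_j$, and
\[
\Phi(\omega)\ge\frac{u_j}5-\frac2{y_j}\sum_{i>j}u_ix_i=0 .
\]

For $0\le\omega\le1/y_0$ we give extra weight to $f_0$. Put $\Delta=|a_0|^2$ and
$\kappa=(1-\varrho^2)/\Delta$. Then $36/Q^2\le\Delta\le y_0\le1/4$ and
$0<\kappa\le1/(18Q)$. Since $|1-a_0|=\varrho$, we have
$|1-\omega a_0|^2=1+\Delta\omega(\omega-1-\kappa)$. With $t=\omega-1$ and
$v=\Delta(t-2\kappa)\le1$, it follows that
\begin{align*}
|1-\omega a_0|^2-(1+v+v^2)
&=\Delta\bigl(t^2-\kappa t+\kappa-\Delta(t-2\kappa)^2\bigr)\\
&\ge\Delta\bigl(\tfrac34t^2+\kappa-\kappa^2\bigr)\ge0 .
\end{align*}
As $e^v\le1+v+v^2$ for $v\le1$, this gives
$2f_0(\omega)\ge\Delta(\omega-1-2\kappa)$.

Therefore $\Psi=\Phi+(2s/\Delta)f_0$ is at least $-s(1+2\kappa)$ on $[0,1/y_0]$,
and it is nonnegative elsewhere. On the whole real line,
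\[
\Psi\ge-\delta e^{16\phi m+2\kappa}\ge-\delta e^{51m/Q}.
\]
The coefficients of the $f_j$ in $\Psi$ have sum at least one, so normalizing
them to a probability vector preserves this negative lower bound. The claim
follows from $\log|p_\omega(\varrho z_j)|=f_j(1)+f_j(\omega)$.
\end{proof}

Using one cycle of length $Q$ for each $z_j$ would take on the order of $mQ$
phases. The two-sided structure of $R_0Z+R_1ZD$ allows us to use only on the
order of $\sqrt{mQ}$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2$ such that, if $12\le n\le\gamma^{-1/6}$,
\[
\log S(n,\gamma)\le c_2\,\frac{L^2}{n^2+L}.
\]
\end{theorem}
\begin{proof}
Let $b=\lfloor n/6\rfloor$ and $m=\lceil\log_2(1/\gamma)\rceil$, so that
$n\le9b$ and $L\le m\le2L$.

If $b^2<52m$, then $n^2=O(L)$, and it suffices to show that $\log S\le L$. Take
$r=1$, $R_0=0$, $R_1=1$ and $D=C_4$, which requires $12$ phases. Then
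$\iu\in\Lambda$ and
\[
|p_\omega(\iu\varrho)|^2=\varrho^2\bigl((1-\omega)^2+\omega^2\varrho^2\bigr)
\ge\varrho^4/2 .
\]
By \eqref{dual}, $\sigma^*\ge(1-\gamma)^2/\sqrt2$. Hence
$S\le1+\log2/(4\gamma)\le1/\gamma$.

Now let $b^2\ge52m$. We construct $R_0,R_1,D$ with $r,d\le b$ and
$z_0,\dots,z_{m-1}\in\Lambda$, for an integer $Q$ such that
$\lfloor b^2/(2m)\rfloor\le Q\le b^2$.

If $b\ge m$, let $g=\lfloor b/m\rfloor$ and $Q=gb$. Write $C_g=E_0+E_1$, where
$E_1$ consists of one of the unit entries of $C_g$. The characteristic
polynomial of $E_0+\lambda E_1$ is $z^g-\lambda$. Take
\[
R_0=\bigoplus_{j=0}^{m-1}\bigl((1-2^{-j})I_g+2^{-j}E_0\bigr),\qquad
R_1=\bigoplus_{j=0}^{m-1}2^{-j}E_1,\qquad D=C_b .
\]
For $\lambda=e^{2\pi\iu/b}$, the $j$-th block of $R_0+\lambda R_1$ has the
eigenvalue $z_j$.

If $b<m$, let $g=\lceil m/b\rceil\le2m/b$ and $Q=\lfloor b/g\rfloor$. Take
$R_1=\diag(1,2^{-1},\dots,2^{1-b})$, $R_0=I_b-R_1$ and
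\[
D=\bigoplus_{l=0}^{g-1}\bigl((1-2^{-lb})I_Q+2^{-lb}C_Q\bigr).
\]
Then $\lambda=z_{lb}\ne1$ is an eigenvalue of $D$, and $R_0+\lambda R_1$ has the
eigenvalues $1-2^{-i}(1-z_{lb})=z_{lb+i}$, $0\le i<b$.

In both cases $Q\ge26$, $Q\ge b^2/(3m)$ and $2\gamma\le Q^{-3}$. Apply
Proposition~\ref{prop:weights} and \eqref{dual} with $\gamma<\delta\le2\gamma$,
and let $\delta\to\gamma$. We obtain $\log\sigma^*\ge-2\gamma e^{51m/Q}$, so
\[
\log S\le51m/Q\le153\,m^2/b^2 .
\]
Since $n^2\ge L$ in this case, the proof is complete.
\end{proof}

\section{Eigenvalues of M-matrices at different scales}\label{SEC5}
The construction above uses about $m$ scales, most of them carrying a number $a$
with $|a|/\re a$ of order $Q$, where $mQ$ has order $n^2$. We now show that no
QBD can do better, by an inequality that applies to the nonsingular M-matrix
$I-J$.

The eigenvalues of a nonsingular M-matrix $M$ have positive real part. For
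$j\in\mathbb Z$ define
\begin{equation}\label{qj}
q_j=\max\Bigl\{\frac{|a|}{\re a}\ \colon\ a\text{ is an eigenvalue of }M,\quad
2^{-j}<|a|\le2^{1-j}\Bigr\},
\end{equation}
with $q_j=0$ if there is no such eigenvalue.

\begin{proposition}\label{prop:DD}
Every nonsingular M-matrix $M$ of order $N$ satisfies
$\sum_{j\in\mathbb Z}q_j\le2^{25}N$.
\end{proposition}
\begin{proof}
The idea is that $\psi(s)=\tr(I+sM)^{-1}$ decreases from $N$ to $0$, and that an
eigenvalue with a large ratio forces a proportional drop of $\psi$ on a specific
range of values of $s$.

\emph{Step 1: occupation times.}
After a diagonal similarity by $\diag(M^{-1}\B e)$, we may assume $M\B e\ge0$.
Then $-M$ generates a continuous-time Markov chain $\xi_u$ on $\{1,\dots,N\}$
with an additional absorbing state. Write $\mathbb P_i$ and $\mathbb E_i$ for the
chain started at $i$, and let
\[
K_s=(I+sM)^{-1}=\frac1s\int_0^\infty e^{-u/s}e^{-uM}\,du,\qquad
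g_i(s)=\int_0^s\mathbb P_i(\xi_u=i)\,du .
\]
The matrix $K_s$ is substochastic. The strong Markov property at the first visit
to $i$ gives $(K_s)_{ji}\le(K_s)_{ii}$, and so $(K_s^2)_{ii}\le(K_s)_{ii}$. Since
$s\,dK_s/ds=K_s^2-K_s$, each diagonal entry of $K_s$ is nonincreasing in $s$. In
particular $\psi$ is nonincreasing, with values in $[0,N]$.

By the same property, the expected time spent at $i$ during any interval of
length $s$ is at most $g_i(s)$, whatever the initial state. Splitting the
integral for $K_s$ into such intervals, we get
\begin{equation}\label{green}
\tfrac13\,g_i(s)\le s\,(K_s)_{ii}\le2\,g_i(s).
\end{equation}

\emph{Step 2: an oscillation prevents returns.}
Let $a$ be an eigenvalue with $\alpha=\re a$ and $q=|a|/\alpha\ge2^{16}$. Set
\[
T=1/|a|,\qquad\tau=2^{11}T/q\le T/32 .
\]
Let $\B x$ be an eigenvector for $a$ with $\|\B x\|_\infty=|x(i_0)|=1$, extended
by zero to the absorbing state. Since $e^{-uM}\B x=e^{-ua}\B x$, the process
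$Z_u=e^{au}x(\xi_u)$ is a martingale under each $\mathbb P_i$. Define
\[
\pi_i=\frac1T\int_0^T\mathbb P_{i_0}(\xi_u=i)\,du,\qquad
m(u)=\mathbb E_{i_0}|x(\xi_u)|^2 .
\]
Then $\sum_i\pi_i\le1$, $T\pi_i\le g_i(T)$ and $e^{-2\alpha u}\le m(u)\le1$. For
$0<s\le T$, orthogonality of martingale increments gives
\begin{align*}
\sum_i\pi_i\,\mathbb E_i|Z_s-Z_0|^2
&=\frac1T\int_0^T\bigl(e^{2\alpha s}m(u+s)-m(u)\bigr)du\\
&\le e^{2\alpha s}-1+\frac1T\int_0^s\bigl(m(T+u)-m(u)\bigr)du\\
&\le3\alpha s+\alpha s^2/T\le4\alpha s .
\end{align*}

We have $|e^z-1|\ge|z|/4$ for $|z|\le1$. Hence, if $\xi_0=\xi_u=i$ with
$u\in[s/2,s]$, then $|Z_u-Z_0|\ge|x(i)|s/(8T)$. By Doob's maximal inequality,
\[
\sum_i\pi_i|x(i)|^2\,\mathbb P_i\bigl(\xi\text{ visits $i$ during }[s/2,s]\bigr)
\le\frac{64T^2}{s^2}\,4\alpha s=\frac{256\,T}{qs}.
\]
The intervals $[s/2,s]$ with $s=2^{-k}T>\tau$, $k\ge0$, cover $[\tau,T]$. The
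corresponding bounds have sum at most $512T/(q\tau)=1/4$. Let $\chi_i$ be the
$\mathbb P_i$-probability of no visit to $i$ during $[\tau,T]$. Since
$\sum_i\pi_i|x(i)|^2\ge e^{-2/q}\ge3/4$, we obtain
\[
\sum_i\pi_i\chi_i\ge\sum_i\pi_i|x(i)|^2\chi_i\ge\tfrac12 .
\]
Thus the set $\mathcal G=\{i\colon\chi_i\ge1/4\}$ satisfies
$\sum_{i\in\mathcal G}\pi_i\ge1/4$.

\emph{Step 3: the drop of the trace.}
Stopping at the first visit to $i$ in $[\tau,T]$ shows that
$g_i(T)\le g_i(\tau)+(1-\chi_i)g_i(T)$. For $i\in\mathcal G$ this gives
$g_i(\tau)\ge g_i(T)/4$, and by \eqref{green}
\[
(K_\tau)_{ii}-(K_{32\tau})_{ii}\ge\frac{g_i(T)}{12\tau}-\frac{g_i(T)}{16\tau}
\ge\frac{T\pi_i}{48\tau}.
\]
The other diagonal entries do not increase. Therefore
\begin{equation}\label{drop}
\psi(\tau)-\psi(32\tau)\ge\frac{T}{192\tau}\ge2^{-19}q .
\end{equation}

\emph{Step 4: summation.}
For each $j$ with $q_j\ge2^{16}$, choose an eigenvalue attaining the maximum in
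\eqref{qj}, and let $\tau_j$ be the corresponding value of $\tau$. Group these
indices according to the integer $l$ with $2^l\le\tau_j<2^{l+1}$. In the $l$-th
group,
\[
2^{9+j-l}\le q_j\le2^{11+j-l}.
\]
The sum of the $q_j$ in a group is thus at most $8$ times its last term. By
\eqref{drop}, it is at most $2^{22}(\psi(2^l)-\psi(2^{l+6}))$. Summing over $l$
gives at most $6\cdot2^{22}N$. Among the remaining $q_j$ at most $N$ are nonzero,
and they contribute at most $2^{16}N$.
\end{proof}

\section{A matching relaxation strategy}\label{SEC6}
Proposition~\ref{prop:DD} shows that, at most scales, the eigenvalues of $I-J$
are not too close to the imaginary axis. We exploit this by inserting rare steps
of length $2^j$, with a frequency adapted to the eigenvalues of modulus near
$2^{-j}$. All other steps are slightly under-relaxed.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_1,\gamma_0>0$ such that, if $\gamma\le\gamma_0$
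and $1\le n\le\gamma^{-1/20}$,
\[
\log S(n,\gamma)\ge c_1\,\frac{L^2}{n^2+L}.
\]
\end{theorem}
\begin{proof}
Fix a QBD in $\mathcal C(n,\gamma)$ and define $q_j$ by \eqref{qj} for $M=I-J$.
Let $h=\lfloor\frac19\log_2(1/\gamma)\rfloor$ and $\varepsilon=2^{-h}$. Then
$\gamma\le\varepsilon^9$ and $\varepsilon n^2\le2\gamma^{1/90}$. We take
$\gamma_0$ small enough for all the estimates below. By
Proposition~\ref{prop:DD}, every eigenvalue $a$ of $M$, with $\alpha=\re a$,
satisfies
\begin{equation}\label{sector}
|1-a|\le1-\gamma,\qquad\alpha\ge\gamma,\qquad100\,\varepsilon|a|\le\alpha .
\end{equation}

For $4h<j\le5h$ put
\[
\phi_j=\frac1{50}\Bigl(1+\sum_{l\in\mathbb Z}q_l\,2^{-|j-l|/2}\Bigr)^{-1},
\]
and let $\phi_j=0$ for all other $j$. Define
\[
T_j=2\prod_{i\le j}(1+\phi_i),\qquad T=T_{5h},\qquad
\nu_j=2^{-j}(T_j-T_{j-1})=2^{-j}\phi_jT_{j-1}.
\]
Since $\phi_j\le1/50$, we have $\sum_j\nu_j\le\varepsilon^4$ and
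$T\le2/\varepsilon$, so that $\gamma T\le2\varepsilon^8$. By
Proposition~\ref{prop:DD}, the sum of $1/\phi_j$ over $4h<j\le5h$ is at most
$50(h+2^{28}n^2)$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{logT}
\log\frac T2\ge\frac12\sum_j\phi_j\ge\frac{h^2}{100(h+2^{28}n^2)} .
\end{equation}

We apply Proposition~\ref{prop:periodic} with weight $1$ on the parameter
$1-\varepsilon$ and weight $\nu_j$ on the parameter $2^j$, $4h<j\le5h$. As
$|1-a|\le1$, the weighted sum at $\mu=1-a$ is at most $U_1+U_2$, where
\[
U_1=\log|1-a|+\log|1-(1-\varepsilon)a|,\qquad U_2=\sum_j\nu_j\log|1-2^ja| .
\]
We claim that
\begin{equation}\label{claim}
U_1+U_2\le-(1-2\varepsilon)\gamma T .
\end{equation}
We use $\log|1-z|\le-\re z+|z|^2/2$ and distinguish three cases.

\emph{Case $|a|\le\varepsilon^7$.}
For $0\le\omega\le2^{5h}=\varepsilon^{-5}$, \eqref{sector} gives
$\omega|a|^2\le\varepsilon\alpha$. Hence
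$\log|1-\omega a|\le-(1-\varepsilon)\omega\alpha$. Since $\sum_j2^j\nu_j=T-2$, we
obtain $U_1+U_2\le-(1-\varepsilon)(T-\varepsilon)\alpha$, which implies
\eqref{claim}.

\emph{Case $\varepsilon^7<|a|\le\varepsilon$.}
Here $|a|^2\le\alpha/100$, so $U_1\le-1.9\,\alpha$. Let $2^{-l}<|a|\le2^{1-l}$.
From $|a|\le q_l\alpha$ we get
\[
\phi_j|a|\le2^{|j-l|/2}\alpha/50 .
\]
The terms of $U_2$ with $j\le l$ therefore contribute at most
\[
-(T_l-2)\alpha+\sum_{j\le l}\phi_jT_{j-1}2^{j-1}|a|^2
\le-(T_l-2)\alpha+\frac{T_l\alpha}{50}\sum_{i\ge0}2^{-i/2}.
\]
For $j=l+i$ with $i\ge1$, we have $\log|1-2^ja|\le\log(1+2^{i+1})\le i+1$ and
\[
\nu_j\le2^{-i}|a|\,\phi_j\,T_l\,(1.02)^i\le\frac{T_l\alpha}{50}\Bigl(\frac34\Bigr)^i .
\]
Now $\sum_{i\ge0}2^{-i/2}\le4$, $\sum_{i\ge1}(i+1)(3/4)^i=15$ and $T_l\ge2$. Thus
\[
U_1+U_2\le-1.9\,\alpha-(T_l-2)\alpha+\tfrac{19}{50}T_l\alpha\le-\alpha .
\]
By \eqref{sector}, $\alpha\ge100\varepsilon^8\ge\gamma T$, and \eqref{claim}
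follows.

\emph{Case $|a|>\varepsilon$.}
We have
\[
|1-(1-\varepsilon)a|^2
=\varepsilon+(1-\varepsilon)|1-a|^2-\varepsilon(1-\varepsilon)|a|^2
\le1-\varepsilon^3/2 ,
\]
so $U_1\le-\varepsilon^3/4$. Also $U_2\le\varepsilon^4\log(1+2\varepsilon^{-5})$.
For small $\varepsilon$ the sum is at most $-2\varepsilon^8\le-\gamma T$. This
completes the proof of \eqref{claim}.

The total weight is at most $1+\varepsilon^4$, so Proposition~\ref{prop:periodic}
applies with $\theta=(1-2\varepsilon)\gamma T/(1+\varepsilon^4)$. The bound
\eqref{logT} does not depend on the QBD, and $-\log(1-\gamma)\le\gamma/(1-\gamma)$.
Hence
\[
\log S(n,\gamma)\ge\frac{h^2}{100(h+2^{28}n^2)}-3\varepsilon .
\]
As $\gamma\to0$ we have $\varepsilon(h+2^{28}n^2)\to0$, uniformly for
$n\le\gamma^{-1/20}$. So $3\varepsilon$ is at most half of the first term. Since
$h$ has order $L$, the theorem follows.
\end{proof}

Theorems~\ref{thm:lower} and \ref{thm:upper} together prove \eqref{mainres}.

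\begin{remark}
The role of Theorem~\ref{thm:upper} is to show that Theorem~\ref{thm:lower} is
sharp up to the constant in the exponent. Its parameters depend on the spectrum
of $J$, need not preserve nonnegativity or monotonicity, and are analyzed only
asymptotically and in exact arithmetic. We do not propose them as a practical
algorithm.
\end{remark}

\section{Optimality of the unrelaxed iteration}\label{SEC7}
We finally locate, within a constant factor, the number of phases at which the
gain disappears completely. Let
\[
n_\gamma=\sqrt{\frac{2\pi}{\arccos(1-\gamma)}} ,
\]
so that $n_\gamma\sim(\pi\sqrt2)^{1/2}\gamma^{-1/4}$ as $\gamma\to0$.

\begin{theorem}\label{thm:exact}
Let $\gamma\le1/100$. Then $S(n,\gamma)=1$ if $n\ge6\lceil n_\gamma\rceil$, and
$S(n,\gamma)>1$ if $n<n_\gamma$.
\end{theorem}
\begin{proof}
Let $b=\lceil n_\gamma\rceil$ and $\theta_j=2\pi j/b^2$, $j=1,2$. Since
$n_\gamma>6$, we have $\theta_1\le\arccos(1-\gamma)<\theta_2<0.29$. Split
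$C_b=E_0+E_1$ as in the proof of Theorem~\ref{thm:lower}, and take $R_0=E_0$,
$R_1=E_1$, $D=C_b$. This requires $6b$ phases, and $e^{\iu\theta_j}\in\Lambda$.
Choose $\varrho=\cos\vartheta<1-\gamma$ so close to $1-\gamma$ that
$\theta_1<\vartheta<\theta_2$ and $\varrho\ge0.98$.

Put $a_j=1-\varrho e^{\iu\theta_j}$ and $1/a_j=\alpha_j+\iu\beta_j$. Then
\[
f_j(\omega)=\log|1-\omega a_j|
=\log|a_j|+\tfrac12\log\bigl((\omega-\alpha_j)^2+\beta_j^2\bigr),\qquad
\alpha_j=\frac12+\frac{\sin^2\vartheta}{2|a_j|^2}.
\]
The modulus $|1-\varrho e^{\iu\theta}|$ increases with $\theta\in[0,\pi]$ and
equals $\sin\vartheta$ at $\theta=\vartheta$. Moreover
$|a_1|\ge\sin\theta_1\ge\frac12\sin\vartheta$. Hence
$\frac12<\alpha_2<1<\alpha_1\le\frac52$. From $|a_j|\le1-\varrho+\theta_j<0.31$
we get $\beta_j^2=|a_j|^{-2}-\alpha_j^2>4$.

The function $f_j$ is convex where $|\omega-\alpha_j|\le|\beta_j|$, so $f_1$ and
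$f_2$ are convex on $[\alpha_2,\alpha_1]$. Both decrease to the left of this
interval and increase to its right. As $f_1'(1)<0<f_2'(1)$, some convex
combination of $f_1$ and $f_2$ has derivative zero at $\omega=1$. It attains its
global minimum there, with value $\log\varrho$. Since
$\log|p_\omega(1-a_j)|=\log\varrho+f_j(\omega)$, inequality \eqref{dual} gives
$\sigma^*\ge\varrho^2$. Letting $\varrho\to1-\gamma$ proves the first assertion.

For the second, let $n<n_\gamma$ and now set $\varrho=1-\gamma$. Let $\Omega$ be
the compact set of all eigenvalues of nonnegative matrices of order at most $n^2$
with row sums at most $\varrho$. It contains the spectrum of $J$ for every QBD in
$\mathcal C(n,\gamma)$. Indeed, each diagonal block of the Frobenius normal form
of $J$ is diagonally similar to a matrix with constant row sums.

If $\mu\in\Omega$ and $|\mu|=\varrho$, the Perron--Frobenius theorem shows that
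$\mu/\varrho$ is a root of unity of order at most $n^2$. There are finitely many
such points. Since $2\pi/n^2>\arccos\varrho$, each of them other than $\varrho$
satisfies $\re(1/\mu)<1$. Also $p_{1/\gamma}(\varrho)=0$. We can therefore fix
$\kappa>0$ such that
\[
g(\mu)=\kappa\bigl(\re(1/\mu)-1\bigr)+\log|p_{1/\gamma}(\mu)|-2\log\varrho<-1
\]
on an open neighborhood $\mathcal O\subset\{|\mu|>1/2\}$ of all these points. For
$t>0$ let
\[
U_t(\mu)=\log|p_{1-\kappa t}(\mu)|+t\log|p_{1/\gamma}(\mu)|-2(1+t)\log\varrho .
\]
Since $p_{1-\kappa t}(\mu)=\mu^2(1+\kappa t(1/\mu-1))$, we have
$U_t\le tg+O(t^2)$ uniformly on $\Omega\cap\mathcal O$. On the compact set
$\Omega\setminus\mathcal O$ we have $|\mu|\le\varrho'$ for some
$0<\varrho'<\varrho$, so $U_t\le2\log(\varrho'/\varrho)+O(t)$ there. Thus
$U_t\le-t/2$ on $\Omega$ for some small $t>0$. Proposition~\ref{prop:periodic},
with weights $1$ and $t$, now gives $\sigma^*<\varrho^2$.
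\end{proof}

\begin{remark}
For $\gamma=10^{-2}$, $10^{-3}$ and $10^{-4}$, Theorem~\ref{thm:exact} gives
$S(n,\gamma)=1$ for $n\ge42$, $n\ge72$ and $n\ge132$, respectively. By contrast,
for a Jacobi spectral radius $\lambda=0.999$, the linear model of
\cite[Section 6.1]{GM} attains the rate $1-\sqrt{1-\lambda^2}\approx0.955$. This
is a gain of about $23$ over $\lambda^2$.
\end{remark}

\section{Conclusion and Future Work}\label{SEC8}
For small $\gamma$ and $12\le n\le\gamma^{-1/20}$, we have determined the
worst-case gain of relaxation in the staircase iteration for QBDs, up to absolute
constants in the exponent. Once the number of phases is large compared with
$\log(1/\gamma)$, no choice of the parameters guarantees an appreciable gain.
Since QBDs are M/G/1-type chains, the same obstruction holds for that larger
class.

These are worst-case statements, and they are consistent with the speed-ups
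observed in \cite{GM}. They show that a dimension-free guarantee of such
speed-ups must use more about the chain than positive recurrence and the value of
$\rho_0$. The constants $c_1$ and $c_2$ given by our proofs are far apart, and
narrowing this gap is an open question. So are the best constant in
Proposition~\ref{prop:DD} and the order of $\log S$ for $n$ between
$\gamma^{-1/20}$ and $\gamma^{-1/4}$.

\end{document}
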